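# Asymptotic Analysis of the Maximum Synchronous Gain in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much can be gained by exploiting cyclostationarity when a discrete-time signal of period $P$, having a spectral density, is linearly estimated in additive white noise. The gain is the ratio between the time-averaged minimum mean squared errors (MMSE) of time-invariant and synchronous estimators with the same latency. For causal filtering and for non-causal smoothing, its supremum over all signals is $P$. We show that finite lags behave differently: the supremum over all signals, signal-to-noise ratios (SNR) and lags is $(\pi/2+o(1))P^{3/2}$ as $P\to\infty$. The converse is a lower bound on the synchronous MMSE, uniform in the lag and the SNR. It follows from an inequality between a minimum-phase matrix filter and its determinant. It is matched by pulse-amplitude modulated signals whose limiting gain, as the lag and the SNR grow together, is at least $\pi P/(2\arcsin P^{-1/2})$ for every $P\ge2$.

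## I. Introduction

Symbol clocks, multiplexing frames and rotating machinery produce signals whose second-order statistics repeat in time. Such signals are modeled as *cyclostationary* (CS) processes [1]. A receiver locked to their cycle can use the *cyclic Wiener filter* [2], whereas one that ignores it is restricted to linear time-invariant (LTI) processing. The difference between the two has been evaluated for particular signals since [3], and causal cyclic Wiener filters were studied in [4].

Vilà-Insa and Riba [5] placed this comparison in a general framework. They expressed performance limits through the Karhunen-Loève (KL) spectrum and introduced the *synchronous gain*. By majorization, they showed that synchronous processing is never worse than LTI processing. They did not bound how much better it can be. Nor did they treat the regime between filtering and non-causal smoothing, in which the estimator may wait for $L$ further samples.

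This *fixed-lag* regime is delicate even for stationary data. In continuous time, the mutual information rate, as a function of the SNR, determines the causal and non-causal errors [6]. Venkat *et al.* [7] showed that it does not determine the error at a finite lag.

The purpose of this paper is to find the limit of the synchronous gain in white noise. A CS signal has at most $P$ correlated spectral replicas, which suggests that the gain cannot exceed $P$. This is true at both extremes of latency, but false in between.

Our approach represents the MMSE as the energy missing from the first taps of a whitening filter. Two mathematical precedents are relevant. The first is the square-root behavior of scalar singular inner functions, found in their Taylor coefficients by Newman and Shapiro [8] and in their mean modulus by Ahern [9]. The second is the polarization inequality of Ambrus, Ball and Erdélyi [10], with its recent extensions [11], [12]. We are not aware of an earlier determination of the maximum fixed-lag gain, or of its order.

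For linear estimation of CS signals with a spectral density in white noise, the contributions are the following:

- The supremum of the gain is exactly $P$ for $L=0$ and for $L=\infty$ (Theorem 1).
- At every lag and SNR, the gain is at most $\frac{\pi}{2}P^{3/2}(1+CP^{-1/56})$, where $C$ is an absolute constant (Theorem 2).
- For every $P\ge2$, there are pulse-amplitude modulated (PAM) signals whose gain exceeds any value below $\pi P/(2\arcsin P^{-1/2})$, at sufficiently large lag and SNR (Theorem 3). Hence both the exponent $3/2$ and the constant $\pi/2$ are optimal.

Section II collects the tools and Section III states the problem. Section IV treats the two extreme lags, and Section V contains the main results. Section VI evaluates them numerically. The longer proofs are in the Appendix.

*Notation:* Boldface letters denote vectors and matrices, indexed from $0$. The imaginary unit is $\mathrm j$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$. For a function $\mathbf F(q)=\sum_l\mathbf F_lq^l$ on the unit circle, $\|\mathbf F\|_2^2=\sum_l\|\mathbf F_l\|_{\mathrm F}^2$. The projections $\Pi_{\le L}$ and $\Pi_{>L}$ keep the terms with $l\le L$ and $l>L$. The Lebesgue measure of a set $J$ is $|J|$. The symbols $C$ and $C_P$ denote constants, absolute and dependent only on $P$ respectively, which may change from line to line.

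## II. Preliminary definitions and background

### A. Polyphase representation

Let $\{x(n)\}$ be a zero-mean, second-order CS process of period $P$. The blocks $\mathbf x(k)\triangleq[x(kP),\dots,x(kP+P-1)]^{\mathrm T}$ form a wide-sense stationary (WSS) process. We assume throughout that it has a spectral density
$$\mathbf T(q)\sim\sum_k\mathrm E[\mathbf x(k)\mathbf x^{\mathrm H}(0)]\,q^k,\qquad|q|=1.$$
The eigenvalues of $\mathbf T$ form the KL spectrum of [5]. The power spectral density (PSD), which is the transform of the time-averaged autocorrelation, is
$$S(q)=\mathbf f(q)\mathbf T(q^P)\mathbf f^{\mathrm H}(q),\qquad\mathbf f(q)\triangleq P^{-1/2}[1,q,\dots,q^{P-1}].\tag{1}$$

### B. Contractive filters

A square matrix function $\mathbf A$ is a *contractive filter* if it is analytic with $\|\mathbf A(q)\|\le1$ in $|q|<1$. We identify it with its boundary values. A scalar analytic function $b$ is *outer*, or minimum-phase, if $\ln|b|$ is the Poisson integral of its boundary values. Standard facts on such functions can be found in [13].

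The *lag-$L$ defect* of an $M\times M$ contractive filter is
$$\tau_L(\mathbf A)\triangleq M-\|\Pi_{\le L}\mathbf A\|_2^2=\bigl(M-\|\mathbf A\|_2^2\bigr)+\|\Pi_{>L}\mathbf A\|_2^2,\qquad0\le L\le\infty.\tag{2}$$

**Lemma 1** (Defect of a cascade). *Scalar contractive filters $b$ and $c$ satisfy*
$$\tau_L(b)\le\tau_L(bc)\le\Bigl(\sqrt{\tau_L(b)}+\sqrt{\tau_0(c)}\Bigr)^2.\tag{3}$$
*In particular, if $b$ is outer and a contractive filter $f$ has $|f|\le|b|$ on the circle, then $\tau_L(b)\le\tau_L(f)$.*

*Proof:* The first inequality follows from $\Pi_{\le L}(bc)=\Pi_{\le L}(c\,\Pi_{\le L}b)$. For the second, note that
$$1-\|bc\|_2^2\le(1-\|b\|_2^2)+(1-\|c\|_2^2),\qquad\|\Pi_{>L}(bc)\|_2\le\|\Pi_{>L}b\|_2+\|c-c(0)\|_2,$$
and apply the triangle inequality in $\mathbb R^2$ to (2). The last claim holds because $f/b$ is a contractive filter. ∎

## III. Fixed-lag cyclic Wiener smoothing: problem statement

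We consider the model of [5],
$$x(n)=d(n)+z(n),$$
where $\{d(n)\}$ is a nonzero CS signal of period $P$ and $\{z(n)\}$ is white noise uncorrelated with it. The noise power is normalized to $1$ and the signal power is arbitrary, so that $\mathbf T\succeq\mathbf I$.

For $0\le L\le\infty$, the synchronous MMSE is
$$\mathrm{MMSE}_L\triangleq\inf_{\mathrm w}\frac1P\sum_{n=0}^{P-1}\mathrm E\Bigl[\Bigl|d(n)-\sum_{m\ge-L}\mathrm w(n,m)x(n-m)\Bigr|^2\Bigr],\tag{4}$$
where the filters have arbitrary finite length. Requiring $\mathrm w$ to be independent of $n$ defines $\mathrm{MMSE}_{L,\mathrm{WSS}}$. The estimate $x(n)$ is admissible, so neither error exceeds $1$. Since $x(n)$ is available, the errors in estimating $d(n)$ and $z(n)$ coincide. Our results therefore also cover a white signal in CS interference.

The ratio used in [5] is $\zeta_L=\mathrm{MMSE}_L/\mathrm{MMSE}_{L,\mathrm{WSS}}\le1$. We refer to its reciprocal as the gain, and study
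$$G_L(P)\triangleq\sup_{\{d(n)\}}\frac1{\zeta_L},\qquad G(P)\triangleq\sup_{0\le L\le\infty}G_L(P).$$

### A. Whitening representation of the MMSE

We use the Wiener-Masani factorization [14]. If $\mathbf T$ and $\ln\det\mathbf T$ are integrable, then $\mathbf T=\boldsymbol\Phi\boldsymbol\Phi^{\mathrm H}$, where $\boldsymbol\Phi$ has entries in the Hardy space $H^2$ and an outer determinant. This factor is unique up to a constant unitary matrix on the right. Filtering $\{\mathbf x(k)\}$ by $\boldsymbol\Phi^{-1}$ yields an orthonormal sequence with the same past as $\{\mathbf x(k)\}$ at every instant.

Since $\mathbf T\succeq\mathbf I$, Smirnov's maximum principle shows that the *whitening filter* $\mathbf B\triangleq\boldsymbol\Phi^{-1}$ is contractive. Let $a$ be the scalar outer function with $|a|^{-2}=S$. The next result is a periodic form of the classical innovations approach to smoothing [15].

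**Proposition 1** (MMSE as a defect). *There is a $P\times P$ contractive filter $\mathbf A$ with outer determinant such that, for every $L$,*
$$P\cdot\mathrm{MMSE}_L=\tau_L(\mathbf A),\qquad\mathrm{MMSE}_{L,\mathrm{WSS}}=\tau_L(a)\le\tau_L(\det\mathbf A).\tag{5}$$
*Moreover, for integers $1\le\ell\le L/P$,*
$$P\cdot\mathrm{MMSE}_L\le\tau_{\ell-1}(\mathbf B).\tag{6}$$

*Proof:* See Appendix A. ∎

## IV. Filtering and non-causal smoothing performance

**Theorem 1** (Maximum gain at the extreme lags). *For every $P\ge1$, $G_0(P)=G_\infty(P)=P$.*

*Proof:* The singular values of a contraction satisfy $1-\prod_i\sigma_i^2\le\sum_i(1-\sigma_i^2)$. Applying this to a contractive filter at $q=0$, and also on the unit circle, gives
$$\tau_L(\det\mathbf A)\le\tau_L(\mathbf A),\qquad L\in\{0,\infty\}.\tag{7}$$
By (5), both gains are at most $P$.

Now let $\{d(n)\}$ have uncorrelated samples, of power $s$ when $P$ divides $n$ and zero otherwise. At every lag, $\mathrm{MMSE}_L=s/(P(1+s))$ and $\mathrm{MMSE}_{L,\mathrm{WSS}}=s/(P+s)$. The gain tends to $P$ as $s\to\infty$. ∎

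The causal expression in [5] is obtained from a continuous-time identity of [6], and it differs from the discrete-time error (4). For $P=1$ and a white signal of power $s$, it gives $\ln(1+s)$ in our units, whereas (4) equals $s/(1+s)$. All our statements refer to (4).

## V. Asymptotic fixed-lag performance

### A. Lower bound on the synchronous MMSE

Inequality (7) fails at intermediate lags. Our main result replaces it.

**Theorem 2** (Determinant inequality). *There is an absolute constant $C$ such that every $P\times P$ contractive filter $\mathbf A$ with outer determinant satisfies*
$$\tau_L(\det\mathbf A)\le\frac\pi2\sqrt P\,\bigl(1+CP^{-1/56}\bigr)\,\tau_L(\mathbf A),\qquad0\le L\le\infty.\tag{8}$$
*Consequently, in the model of Section III, for every signal and every lag,*
$$\mathrm{MMSE}_L\ge\frac{2\,\mathrm{MMSE}_{L,\mathrm{WSS}}}{\pi P^{3/2}(1+CP^{-1/56})}.$$

*Proof:* See Appendices B and C. ∎

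The minimum-phase hypothesis cannot be dropped. For $1\le L<\infty$, the filter $q^L\mathbf I_2$ has defect $0$, while its determinant has defect $1$.

### B. Achievable synchronous gain

**Theorem 3** (PAM signals with large gain). *Let $P\ge2$ and $\varepsilon_0>0$. For every sufficiently large finite $L$, there is a square-summable pulse $p$, depending on $L$, with the following property. The signal $d(n)=\sum_ks(k)p(n-kP)$, with uncorrelated unit-power symbols and observed in unit-power white noise, satisfies*
$$\mathrm{MMSE}_{L,\mathrm{WSS}}\ge1-\varepsilon_0,\qquad\mathrm{MMSE}_L\le\frac{2}{\pi P}\arcsin\frac1{\sqrt P}+\varepsilon_0.$$

*Proof:* See Appendix D. ∎

For these signals, the best LTI smoother removes almost none of the noise. The synchronous one leaves only a fraction of order $P^{-3/2}$.

**Corollary 1** (Maximum synchronous gain). *In the model of Section III, for every $P\ge2$,*
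$$\frac{\pi P}{2\arcsin P^{-1/2}}\le\liminf_{L\to\infty}G_L(P)\le G(P)\le\frac\pi2P^{3/2}\bigl(1+CP^{-1/56}\bigr).$$
*In particular, $G(P)/P^{3/2}\to\pi/2$ as $P\to\infty$.*

*Proof:* Combine Theorems 2 and 3. ∎

The mechanism can be described informally through group delays. A strong, narrow spectral peak gives the LTI whitening filter a delay of about $L/\sin^2(\theta/2)$ samples at block frequency $\theta$. This exceeds the allowed latency everywhere. The synchronous whitening filter has the same total delay, but it can share it among its $P$ polyphase channels. Each share fits within the latency unless $\sin^2(\theta/2)\le1/P$, which happens on a fraction $\frac2\pi\arcsin P^{-1/2}$ of the spectrum. On that band, the whole delay is routed to one channel, so only one channel out of $P$ is lost.

### C. High SNR regime

The pulses of Theorem 3 have energy exponential in $L$. We do not claim that this growth is necessary. However, a gain much larger than $P$ does require a large spectral peak.

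**Proposition 2** (Gain at bounded peak SNR). *If $S\le S_{\max}$, then $1/\zeta_L\le P(1+\ln S_{\max})$ at every lag.*

*Proof:* By (5), $\mathrm{MMSE}_{L,\mathrm{WSS}}\le1-|a(0)|^2\le-2\ln|a(0)|$, which is the mean of $\ln S$. Since $S\ge1$, we have $\ln S\le(1+\ln S)(1-1/S)$. The mean of $1-1/S$ is $\mathrm{MMSE}_{\infty,\mathrm{WSS}}$. By Theorem 1, this is at most $P\cdot\mathrm{MMSE}_\infty\le P\cdot\mathrm{MMSE}_L$. ∎

## VI. Numerical illustration

The table evaluates the preceding closed forms. Its last row is the asymptote, which is not a proved upper bound at these periods.

| Period $P$ | 2 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|
| Supremum at $L=0$ or $L=\infty$ | 2 | 4 | 8 | 16 | 64 |
| Lower bound on $G(P)$ | 4 | 12 | 34.8 | 99.5 | 802.1 |
| $\frac\pi2P^{3/2}$ | 4.4 | 12.6 | 35.5 | 100.5 | 804.2 |

The effect is already present for $P=2$. For $P=4$, the main example period in [5], no signal gains more than about $6.0$ dB in filtering or non-causal smoothing. Fixed-lag gains of about $10.8$ dB are possible.

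## VII. Conclusions

For linear estimation of CS signals in white noise, the maximum synchronous gain is $P$ at zero and at infinite latency. Over all latencies, it is asymptotic to $\frac\pi2P^{3/2}$. The additional factor arises because a synchronous receiver can distribute group delay among polyphase channels.

Two questions remain open. The first is whether the lower bound in Corollary 1 equals $G(P)$ for every $P$. The second is how large the lag and the SNR must be to approach it.

## Appendix

### A. Proof of Proposition 1

Choose the unitary factor so that $\mathbf B(0)$ is lower triangular. This choice does not affect the defects of $\mathbf B$. Unblocking the output of $\mathbf B$ then gives an orthonormal scalar sequence $\{v(m)\}$ with the same past as $\{x(m)\}$ at every instant. The cross-spectral density of the blocked observation and the blocked noise is $\mathbf I$, so
$$\mathrm E[v(kP+r)z^*(n)]=[\mathbf B_k]_{r,n},\qquad0\le r,n<P.$$
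The minimum error in estimating $z(n)$, and hence $d(n)$, is therefore
$$1-\sum_{k,r:\;kP+r-n\le L}\bigl|[\mathbf B_k]_{r,n}\bigr|^2.\tag{9}$$

Define $[\mathbf A(q)]_{r,n}\triangleq q^{r-n}[\mathbf B(q^P)]_{r,n}$. This function is bounded and analytic because $\mathbf B(0)$ is lower triangular. On the circle it is unitarily similar to $\mathbf B(q^P)$, so it is contractive. Its determinant $\det\mathbf B(q^P)$ is outer. Summing (9) over $n$ gives $P\cdot\mathrm{MMSE}_L=\tau_L(\mathbf A)$. Keeping only the terms with $k\le\ell-1$ gives (6).

The time-averaged error of an LTI filter depends on the signal only through $S$. The case $P=1$ thus yields $\mathrm{MMSE}_{L,\mathrm{WSS}}=\tau_L(a)$. All eigenvalues of $\mathbf T$ are at least $1$, so (1) implies
$$|a(q)|^{-2}=S(q)\le\det\mathbf T(q^P)=|\det\mathbf A(q)|^{-2}.$$
Lemma 1 completes the proof. ∎

### B. A level-set inequality

The next lemma supplies the constant $\pi$. It implies that $H\le1$ at some point when $\sum_iw_i<1$. That consequence is known, from [10] for equal weights and from [12] for general ones. We need a bound on the measure. Our argument is a one-variable relative of the residue method of [11], [12], with a continuous mass added.

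**Lemma 2** (Inverse-square potentials). *Let $\theta_1,\dots,\theta_m$ be distinct modulo $\pi$, let $w_i>0$, and set $H(\theta)=\sum_iw_i^2/\sin^2(\theta-\theta_i)$. Then*
$$\bigl|\{\theta\in[0,\pi):H(\theta)>1\}\bigr|\le\pi\sum_iw_i.$$

*Proof:* Let $F$ be the closure of $\{H<1\}$ in $\mathbb R/\pi\mathbb Z$. It is a finite, possibly empty, union of disjoint closed arcs avoiding the $\theta_i$. It suffices to show that $M\triangleq\sum_iw_i+|F|/\pi\ge1$. For $\operatorname{Im}s>0$, define
$$h(s)=\sum_iw_i\cot(s-\theta_i)+\frac1\pi\int_F\cot(s-t)\,\mathrm dt,\qquad g(s)=\frac{H(s)-1}{h(s)}.$$
We have $\operatorname{Im}h<0$. As $\operatorname{Im}s\to\infty$, $h\to-\mathrm jM$ and $H\to0$. Hence $\operatorname{Im}(g-h)$ is a harmonic function of $\mathrm e^{2\mathrm js}$ in the unit disk, with value $M-1/M$ at the center. Its lower limit at every boundary point is nonnegative:

- In the interior of $F$, $\operatorname{Im}h\to-1$ and $|H-1|\le1$, so $\limsup|g|\le1$.
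- At an endpoint of $F$, $|h|\to\infty$, so $g\to0$, while $-\operatorname{Im}h>0$.
- Off $F$, the function $g-h$ is meromorphic and real on the axis. At $\theta_i$, both $g$ and $h$ have a simple pole of residue $w_i$, and these cancel. Any other pole is a real zero of $h$. There $h'<0$ and $H\ge1$, so the residue is nonpositive and the polar part has nonnegative imaginary part.

The minimum principle gives $M\ge1/M$. ∎

### C. Proof of Theorem 2

By (5), it suffices to prove (8). Padding $\mathbf A$ with an identity block changes neither its defect nor its determinant, so we may assume that $P$ exceeds an absolute constant. By (7), we may assume $1\le L<\infty$. Since $\tau_L(\det\mathbf A)\le1$, we may also assume $\tau_L(\mathbf A)\le P^{-1/2}$. Set
$$\delta=P^{-1/56},\qquad K=\delta^{-3},\qquad y_0=P^{-1/2}.$$

We will split the attenuation $-\ln|\det\mathbf A|$ into a diffuse part, which is negligible, and a set of peaks, which Lemma 2 controls.

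*1) Rescaling.* Write points of the closed disk as $\mathrm e^{\mathrm j(\theta+\mathrm jy)/L}$, with $\theta\in\mathbb T_L\triangleq\mathbb R/2\pi L\mathbb Z$ and $y\ge0$. On the boundary $y=0$, define
$$\rho(\theta)\triangleq P-\|\mathbf A\|_{\mathrm F}^2+\|\Pi_{>L}\mathbf A\|_{\mathrm F}^2,\qquad\eta\triangleq\int_{\mathbb T_L}\rho\,\mathrm d\theta=2\pi L\,\tau_L(\mathbf A).$$
Let $\rho(\theta,y)$ be the Poisson extension of $\rho$. It has integral $\eta$ at every height, and $\rho(\theta,2y)\le2\rho(\theta,y)$.

Let $u(\theta,y)\triangleq-\ln|\det\mathbf A|\ge0$. Since the determinant is outer,
$$u(\theta,y)=\int_{\mathbb R}\frac{y\,\mathrm d\mu(t)}{(\theta-t)^2+y^2},\qquad\mathrm d\mu(t)\triangleq\frac1\pi u(t,0)\,\mathrm dt.\tag{10}$$

*2) Local estimates.* We claim that, if $0<y\le y_0$ and $\rho(\theta,y)\le(1-\delta)^2$, then
$$u(\theta,y)\le Py+CP^{1/4},\tag{11}$$
$$\mu([\theta-Ry,\theta+Ry])\le CR^4P^{1/4}y\qquad\text{for all }R\ge1.\tag{12}$$

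Let $\mathcal M$ be multiplication by $\mathbf A$ on $H^2(\mathbb C^P)$. Let $\Delta=(I-\mathcal M\mathcal M^*)^{1/2}$, the contraction used in de Branges-Rovnyak theory. For $t\in\{y,2y\}$, put
$$\nu=\mathrm e^{\mathrm j(\theta+\mathrm jt)/L},\qquad k_\nu(q)=\frac{\sqrt{1-|\nu|^2}}{1-\nu^*q},\qquad V_t\mathbf v=\Delta(k_\nu\mathbf v)\quad(\mathbf v\in\mathbb C^P).$$
Since $\mathcal M^*(k_\nu\mathbf v)=k_\nu\mathbf A^{\mathrm H}(\nu)\mathbf v$, we have $V_t^*V_t=\mathbf I-\mathbf A(\nu)\mathbf A^{\mathrm H}(\nu)$. The singular values $s_i(t)$ of $V_t$ thus satisfy
$$2u(\theta,t)=-\sum_i\ln\bigl(1-s_i^2(t)\bigr).\tag{13}$$

Let $g(q)=L^{-1/2}\sum_{l=0}^{L-1}\mathrm e^{-\mathrm jl\theta/L}q^l$, which has unit norm and does not depend on $t$. For $l<L$, the ratio between the $l$th coefficients of $k_\nu$ and of $\sqrt{2t}\,g$ lies in $[\mathrm e^{-t},1]$. Therefore
$$k_\nu=\sqrt{2t}\,g+r+(\nu^*)^Lq^Lk_\nu,\qquad\|r\|_2\le t\sqrt{2t}.\tag{14}$$
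For the last term,
$$\|\Delta(q^Lk_\nu\mathbf v)\|_2^2=\|\mathbf v\|^2-\|k_\nu\mathbf A^{\mathrm H}\mathbf v\|_2^2+\|\Pi_{\le-1}(q^Lk_\nu\mathbf A^{\mathrm H}\mathbf v)\|_2^2.$$
Inside the projection we may replace $\mathbf A$ by $\Pi_{>L}\mathbf A$, because $q^L(\Pi_{\le L}\mathbf A)^{\mathrm H}$ is a polynomial in $q$ on the circle. Since $|k_\nu|^2$ is the Poisson kernel, the sum of these squared norms over an orthonormal basis is at most $\rho(\theta,t)$.

Let $V\mathbf v=\Delta(g\mathbf v)$, with singular values $c_i\in[0,1]$, and let $\kappa=\sum_ic_i^2\le P$. From (14) and $t\le2P^{-1/2}$,
$$\|V_t-\sqrt{2t}\,V\|_{\mathrm F}\le\sqrt{\rho(\theta,t)}+4P^{-1/4}\le2.\tag{15}$$
Mirsky's inequality [16] states that the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Hence $s_i(t)=\sqrt{2t}\,c_i+e_i(t)$, where the Euclidean norm of $(e_i(t))_i$ obeys the bounds in (15). Expanding the squares gives
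$$\Bigl|\sum_is_i^2(t)-2t\kappa\Bigr|\le4\sqrt{2tP}+4\le CP^{1/4}.\tag{16}$$

For $t=y$, we also have $s_i(y)\le1-\delta+6P^{-1/4}\le1-\delta/2$ and $\sum_is_i^4(y)\le8(4y^2P+16)\le C$. For $0\le s<1$,
$$s^2\le-\ln(1-s^2)\le s^2+\frac{s^4}{1-s^2}.$$
Using (13), (16) and $1/\delta\le P^{1/4}$, we obtain
$$u(\theta,y)\le y\kappa+CP^{1/4},\qquad u(\theta,2y)\ge2y\kappa-CP^{1/4}.$$
The first bound gives (11). Combining the two cancels $\kappa$, and (10) yields
$$CP^{1/4}\ge2u(\theta,y)-u(\theta,2y)=\int_{\mathbb R}\frac{6y^3\,\mathrm d\mu(t)}{((\theta-t)^2+y^2)((\theta-t)^2+4y^2)}.$$
The kernel is at least $3/(5R^4y)$ for $|\theta-t|\le Ry$, which proves (12).

*3) The diffuse part.* Consider the open subsets of $\mathbb T_L$
$$\mathcal O=\Bigl\{\sup_{y>0}\rho(\theta,y)>\tfrac14\Bigr\},\qquad\mathcal B=\bigl\{\rho(\theta,y_0)>(1-\delta)^2\bigr\}\subset\mathcal O.$$
The weak-type $(1,1)$ bound for the radial maximal function [13, Ch. I] gives $|\mathcal O|\le C\eta$. Since $\tau_L(\mathbf A)\le P^{-1/2}$, this implies $\mathcal O\ne\mathbb T_L$. Markov's inequality gives $|\mathcal B|\le\eta/(1-\delta)^2$.

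Let $J_1,\dots,J_m$ be the components of $\mathcal B$ of length at least $Ky_0$, and let $\mathcal J$ be their union. We claim that
$$\mu(\mathbb T_L\setminus\mathcal J)\le CK^4P^{1/4}\eta=C\delta^2\sqrt P\,\eta.\tag{17}$$
There are three contributions.

- Outside $\mathcal O$, Fatou's theorem gives $\rho\le1/4$ almost everywhere. Each singular value $\sigma$ of $\mathbf A$ then has $1-\sigma^2\le1/4$, so $-\ln\sigma\le1-\sigma^2$. Hence $u\le\rho$ there, and $\mu(\mathbb T_L\setminus\mathcal O)\le\eta$.
- Let $I$ be a component of $\mathcal O$ with $|I|\le y_0$. Applying (12) at an endpoint, with $y=|I|$ and $R=1$, gives $\mu(I)\le CP^{1/4}|I|$.
- Cut any longer component $I$ into at most $2|I|/y_0$ arcs of length at most $y_0$. An arc not contained in $\mathcal J$ has a point that is outside $\mathcal B$ or in a short component of $\mathcal B$. The arc therefore lies within $2Ky_0$ of some $\theta\notin\mathcal B$. Applying (12) with $y=y_0$ and $R=2K$, and summing over these arcs, gives $\mu(I\setminus\mathcal J)\le CK^4P^{1/4}|I|$.

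Adding the contributions proves (17).

Factor $\det\mathbf A=bc$ into contractive outer functions, with $|b|=|\det\mathbf A|$ on $\mathcal J$ and $|b|=1$ elsewhere. By (17),
$$\tau_0(c)\le-2\ln|c(0)|=\frac{\mu(\mathbb T_L\setminus\mathcal J)}{L}\le C\delta^2\sqrt P\,\tau_L(\mathbf A).\tag{18}$$

*4) The peaks.* If $m=0$, then $\tau_L(b)=0$ and this step is unnecessary. Otherwise, define
$$w_i=\frac{1+\delta}2\sqrt P\,|J_i|\ge\frac K2,\qquad W=\sum_iw_i\le\frac{1+C\delta}2\sqrt P\,\eta.\tag{19}$$
Both endpoints of $J_i$ lie outside $\mathcal B$, so (11) holds at them with $y=y_0$. If a point of $J_i$ is at distances $d_1$ and $d_2$ from the endpoints, convexity gives
$$\frac1{d_1^2+y_0^2}+\frac1{d_2^2+y_0^2}\ge\frac1{(d_1+y_0)^2}+\frac1{(d_2+y_0)^2}\ge\frac8{(|J_i|+2y_0)^2}.$$
Adding (10) at the two endpoints, we obtain
$$\mu(J_i)\le\tfrac14\bigl(P+CP^{3/4}\bigr)(|J_i|+2y_0)^2\le w_i^2.\tag{20}$$

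Away from the closure of $\mathcal J$, the function $b$ is smooth and unimodular. The Cauchy-Riemann equations give $b'=\mathrm jDb$, where the derivative is with respect to $\theta$ and
$$D(\theta)=\int_{\mathcal J+2\pi L\mathbb Z}\frac{\mathrm d\mu(t)}{(\theta-t)^2}.$$
Let $\theta_i$ be the midpoint of $J_i$. We compare $D$ with
$$H(\theta)=\sum_i\sum_{k\in\mathbb Z}\frac{w_i^2}{(\theta-\theta_i-2\pi Lk)^2}=\sum_i\frac{(w_i/2L)^2}{\sin^2((\theta-\theta_i)/2L)}.$$
If $H(\theta)\le1$, then $\theta$ is at distance at least $w_i\ge K/2$ from every translate of $\theta_i$, whereas $|J_i|/2\le w_i/\sqrt P$. Together with (20), this gives
$$D\le(1-P^{-1/2})^{-2}H,\qquad|D'|+|H'|\le\frac{CH}K\qquad\text{on }\{H\le1\}.\tag{21}$$
It also gives
$$\int_{\{H\le1\}}H^2\,\mathrm d\theta\le\int_{\{H\le1\}}H\,\mathrm d\theta\le\sum_i\int_{|t|\ge w_i}\frac{w_i^2}{t^2}\,\mathrm dt=2W.\tag{22}$$

Let $\chi=\psi(H)$, where $\psi$ equals $1$ on $[0,1-3\delta]$, equals $0$ on $[1-2\delta,\infty]$, and is linear in between. By (21), $D\le1-\delta$ on the support of $\chi$. The Lipschitz functions $g_k=\chi D^k$ thus tend uniformly to zero.

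Write $\|f\|_*^2=\int_{\mathbb T_L}|f|^2\,\mathrm d\theta$. Since $|\chi'|\le|H'|/\delta$, (21) and (22) yield
$$\sum_{k\ge0}\|g_k'\|_*\le\frac{C\sqrt W}K\sum_{k\ge0}\Bigl(\frac{(1-\delta)^k}\delta+k(1-\delta)^{k-1}\Bigr)\le C\delta\sqrt W.$$
The projection $\Pi_{>L}$ keeps only frequencies $l/L>1$, so $\|\Pi_{>L}f\|_*\le\|\Pi_{>L}f'\|_*$. From $(g_kb)'=g_k'b+\mathrm jg_{k+1}b$, we deduce
$$\|\Pi_{>L}(g_kb)\|_*\le\|g_k'\|_*+\|\Pi_{>L}(g_{k+1}b)\|_*.$$
Iterating gives $\|\Pi_{>L}(\chi b)\|_*\le C\delta\sqrt W$.

For the remainder, Lemma 2, rescaled by $2L$, gives
$$\|(1-\chi)b\|_*^2\le|\{H>1-3\delta\}|\le\frac{\pi W}{\sqrt{1-3\delta}}.$$
Finally, $\int_{\mathbb T_L}(1-|b|^2)\,\mathrm d\theta\le|\mathcal J|\le2W/\sqrt P$. Substituting these three bounds in (2) yields $2\pi L\,\tau_L(b)\le(\pi+C\delta)W$. By (19),
$$\tau_L(b)\le\Bigl(\frac\pi2+C\delta\Bigr)\sqrt P\,\tau_L(\mathbf A).\tag{23}$$

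*5) Conclusion.* Inserting (18) and (23) into (3) gives $\tau_L(\det\mathbf A)\le(\pi/2+C\delta)\sqrt P\,\tau_L(\mathbf A)$, which is (8). ∎

### D. Proof of Theorem 3

In this appendix, $q=\mathrm e^{\mathrm j\theta}$ with $|\theta|\le\pi$.

*1) Non-stationary phase.* We use the following standard fact. Let $\varphi$ be real and smooth on an open arc $\Omega$, let $f\in L^2$ vanish off $\Omega$, and let $N\to\infty$ with $n/N\to\lambda>0$. Then
$$\begin{aligned}\varphi'<\lambda\text{ on }\Omega&\ \Longrightarrow\ \|\Pi_{>n}(f\mathrm e^{\mathrm jN\varphi})\|_2\to0,\\ \varphi'>\lambda\text{ on }\Omega&\ \Longrightarrow\ \|\Pi_{\le n}(f\mathrm e^{\mathrm jN\varphi})\|_2\to0.\end{aligned}\tag{24}$$
Indeed, by density we may take $f$ smooth and compactly supported in $\Omega$. For the retained indices $l$ and large $N$, the quantity $|N\varphi'-l|$ is at least a constant times $N+|l|$ on the support of $f$. One integration by parts bounds the $l$th Fourier coefficient by $O(1/(N+|l|))$. The sum of their squares is $O(1/N)$.

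*2) A dispersive scalar filter.* Fix $1<\lambda<P$. Choose $\alpha>0$ so small that
$$\theta_0\triangleq2\arcsin\lambda^{-1/2}+\alpha<\pi,\qquad\mathrm e^{4\pi/\alpha}\ge4P.$$
Let $\mathcal I=\{|\theta|\le\alpha\}$ and $\Gamma=\{|\theta|\le\theta_0\}$, and define
$$b(q)=\exp\Bigl(-\frac1\alpha\int_{-\alpha}^{\alpha}\frac{\mathrm e^{\mathrm jt}+q}{\mathrm e^{\mathrm jt}-q}\,\mathrm dt\Bigr).$$
This outer function has modulus $\mathrm e^{-2\pi/\alpha}$ almost everywhere on $\mathcal I$. Off $\mathcal I$, it equals $\mathrm e^{\mathrm j\phi}$, with
$$\phi'(\theta)=\frac1{2\alpha}\int_{-\alpha}^{\alpha}\frac{\mathrm dt}{\sin^2((\theta-t)/2)}.$$
Consequently,
$$P\phi'\ge P>\lambda\quad\text{off }\mathcal I,\qquad\phi'<\lambda\quad\text{off }\Gamma.\tag{25}$$

*3) A frequency-selective switch.* Write the $P\times P$ cyclic permutation matrix as $\mathbf Q=\mathrm e^{\mathbf Z}$, with $\mathbf Z$ skew-Hermitian. Fix a small $\varepsilon>0$, and let $\Gamma'=\{|\theta|\ge\theta_0+\varepsilon\}$. The disjoint closed arcs $\Gamma$ and $\Gamma'$ have connected complement in the plane. By Runge's theorem, there is a polynomial $h$ with $|h|\le\varepsilon$ on $\Gamma$ and $|h-1|\le\varepsilon$ on $\Gamma'$.

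Let $c$ be the outer function with $|c|=1/\|\mathrm e^{h\mathbf Z}\|$ on the circle, and set $\mathbf U=c\,\mathrm e^{h\mathbf Z}$. This is a contractive filter with a bounded analytic inverse. With $\gamma=c/|c|$, almost everywhere,
$$\|\mathbf U-\gamma\mathbf I\|\le C_P\varepsilon\ \text{ on }\Gamma,\qquad\|\mathbf U-\gamma\mathbf Q\|\le C_P\varepsilon\ \text{ on }\Gamma'.\tag{26}$$

Keep all these objects fixed and let $L\to\infty$. Set $\ell=\lfloor L/P\rfloor$, $N=\lfloor\ell/\lambda\rfloor$ and
$$\boldsymbol\Lambda=\mathrm{Diag}(b^N,1,\dots,1),\qquad\mathbf B=(\mathbf U\boldsymbol\Lambda)^P,\qquad\mathbf D=\mathbf B^{-1}\mathbf B^{-\mathrm H}-\mathbf I.$$
The filter $\mathbf B$ is contractive with a bounded analytic inverse. Hence $\mathbf D$ is a bounded spectral density, and $\mathbf B$ is a whitening filter for $\mathbf I+\mathbf D$.

*4) The PAM signal.* Let $\mathbf E=\mathrm{Diag}(1,0,\dots,0)$. On $\mathcal I$, $b^N\boldsymbol\Lambda^{-1}\to\mathbf E$ uniformly, so $b^{NP}\mathbf B^{-1}\to(\mathbf E\mathbf U^{-1})^P$. By (26), for large $L$,
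$$\bigl\||b|^{2NP}\mathbf D-\mathbf E\bigr\|\le C_P\varepsilon\quad\text{on }\mathcal I.\tag{27}$$
On $\mathcal I$, let $\mathbf g$ be the first column of $\mathbf D$ divided by $\sqrt{[\mathbf D]_{0,0}}$. Elsewhere, let $\mathbf g=\mathbf 0$. The Cauchy-Schwarz inequality gives $\mathbf g\mathbf g^{\mathrm H}\preceq\mathbf D$.

Define the pulse by taking $p(kP+r)$ to be the $k$th Fourier coefficient of $[\mathbf g]_r$. It is square-summable, and the resulting PAM signal has block spectral density $\mathbf g\mathbf g^{\mathrm H}$.

*5) The LTI error.* Let $\varepsilon$ be small in terms of $P$. By (1) and (27), whenever $q^P\in\mathcal I$,
$$S(q)=1+|\mathbf f(q)\mathbf g(q^P)|^2\ge\frac{|b(q^P)|^{-2NP}}{4P}\ge|b(q^P)|^{-2(NP-1)}.$$
At all other points, the last expression equals $1\le S(q)$. Therefore $|a(q)|\le|b(q^P)|^{NP-1}$ on the circle. By (5) and Lemma 1,
$$\mathrm{MMSE}_{L,\mathrm{WSS}}\ge1-\|\Pi_{\le\ell}\,b^{NP-1}\|_2^2.$$
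On $\mathcal I$, $b^{NP-1}$ tends uniformly to zero. Off $\mathcal I$, it equals $b^*\mathrm e^{\mathrm jNP\phi}$, to which (24) applies by (25). Hence $\mathrm{MMSE}_{L,\mathrm{WSS}}\to1$.

*6) The synchronous error.* The error of any fixed estimator is monotone in the spectral density of the signal. Since $\mathbf g\mathbf g^{\mathrm H}\preceq\mathbf D$, (6) gives $P\cdot\mathrm{MMSE}_L\le\tau_{\ell-1}(\mathbf B)$.

Define $\mathbf M=\gamma^P\boldsymbol\Lambda^P$ on $\Gamma$ and $\mathbf M=\gamma^Pb^N\mathbf I$ off $\Gamma$. We have $(\mathbf Q\boldsymbol\Lambda)^P=b^N\mathbf I$, and the two gaps between $\Gamma$ and $\Gamma'$ have total length $2\varepsilon$. Telescoping the products of contractions and using (26) gives
$$\|\mathbf B-\mathbf M\|_2\le C_P\sqrt\varepsilon,$$
uniformly in $L$.

Let $\mathbf M'$ be $\mathbf M$ with its $(0,0)$ entry replaced by zero on $\Gamma$. Then
$$\langle\mathbf M,\mathbf M'\rangle=\|\mathbf M'\|_2^2=\beta\triangleq P-\theta_0/\pi.$$
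On $\Gamma$, $\mathbf M'$ does not depend on $L$. Off $\Gamma$, it equals $\gamma^P\mathrm e^{\mathrm jN\phi}\mathbf I$. By (24) and (25), $\|\Pi_{>\ell-1}\mathbf M'\|_2\to0$. Therefore
$$\beta-C_P\sqrt\varepsilon\le|\langle\mathbf B,\mathbf M'\rangle|\le\sqrt\beta\,\|\Pi_{\le\ell-1}\mathbf B\|_2+o(1),$$
and so
$$\limsup_{L\to\infty}P\cdot\mathrm{MMSE}_L\le\frac{\theta_0}\pi+C_P\sqrt\varepsilon.$$
Taking $\lambda$ close to $P$, and then $\alpha$ and $\varepsilon$ small, makes the right side arbitrarily close to $\frac2\pi\arcsin P^{-1/2}$. ∎
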